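\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\cone}{\overline{\Gamma}^{*}}

\begin{document}

\title{Privacy-preserving Decentralized Aggregation: Undecidability on Directed Networks and Optimal Group Schedules from Block Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized aggregation, every peer holds a vector and every peer must learn the sum, while any $t$ honest-but-curious peers must learn nothing more. We study the highest rate at which a given communication pattern can perform this task, for long vectors over a finite field. Our main result is that, for every fixed field and every fixed $t\ge0$, no algorithm decides whether a directed network with integer link capacities supports a given rate. The case $t=0$ is the ordinary all-reduce operation. We also show that linear protocols do not always reach the capacity, and we give a seven-peer network on which, without privacy, coding beats every combination of reduce and broadcast trees. We then consider schedules in which peers communicate only inside groups of size $s$. For $n\ge3+t(3s-5)$ peers with $s\mid n$, we determine the best rate over all such schedules and all protocols, and we attain it with resolvable designs. For $t=2$ in this range, a schedule in which no pair meets twice per period is optimal exactly when it is a resolvable balanced incomplete block design.
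\end{abstract}

\section{Introduction}
Sites that train a shared model on private data must repeatedly add up their local updates~\cite{mcmahan}. Secure aggregation hides the individual updates from the server that computes this sum~\cite{bonawitz}. In the decentralized version of the task there is no server. Each site contributes an input, relays traffic for others, and needs the result.

Jeon, Ferdous, Rahman and Walid~\cite{jeon} proposed to obtain privacy in this setting from the \emph{communication pattern}, without encryption, a key dealer, or noise in the output. They split the peers into changing groups, chosen from a resolvable block design. Their proposal raises two questions. How much private aggregation can a given pattern support? And are block designs the best patterns?

There is good reason to expect a formula in answer to the first question. Without privacy, delivering the sum to one peer (\emph{reduce}) and sending it from that peer to all others (\emph{broadcast}) are each governed by a minimum cut~\cite{edmonds}. Combining the two gives a linear program whose value is at least half of the minimum cut; see~\cite{zhousun}. With privacy, Sun~\cite{sun} has determined the optimal communication when all pairs of peers are linked. Moreover, the known hard network coding problems use nodes that have no input or demand no output, and decentralized aggregation has no such nodes.

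We show that there is nevertheless no general formula, and that the second question has a positive answer. Our contributions are the following.

\begin{itemize}
\item We give a network of seven peers with non-private capacity $1$ on which reduce and broadcast trees achieve at most $5/6$ (Lemma~\ref{lem:example}).

\item For every finite field and every collusion threshold $t\ge0$, we prove that it is undecidable whether a directed network supports a given rate (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). We reduce from the recognition of limits of entropy functions, which Yashfe~\cite{yashfe} proved undecidable.

\item We deduce that some networks need nonlinear protocols, although the task is only addition. We also deduce that, on a certain fixed topology, the capacity is not a minimum of finitely many linear functions of the link capacities.

\item For communication inside groups of size $s$, we prove a rate bound for all schedules and all protocols. Resolvable designs of strength $\max\{2,\min\{t,s\}\}$ attain it when $n\ge3+t(3s-5)$ (Theorem~\ref{thm:design}). In particular, against two colluders and for $n\ge15$, Kirkman triple systems are exactly the optimal triple schedules in which no pair meets twice per period.
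\end{itemize}

\section{Aggregation over a Communication Pattern}
\subsection{Networks and Protocols}
Fix a finite field $\F$ with $q$ elements. Entropies are taken to base $q$. Let $V$ be a set of $n\ge2$ peers. Peer $v$ has an input $w_v\in\F^\ell$ and private coins with finite range, and $\Omega_v$ denotes the two together. The inputs are uniform, and all inputs and coins are independent. Every peer must output $S=\sum_v w_v$.

A \emph{network} $\Net$ is a finite list of links. A link $e$ has a sender, a set of receivers, and a positive integer capacity $c_e$. In a \emph{directed network}, each link has one receiver.

A \emph{protocol with budget $N$} is a fixed finite sequence of transmissions in which link $e$ carries at most $Nc_e$ field symbols. Each symbol is an arbitrary function of what its sender knows at that time. We write $M_v$ for the symbols that $v$ sends or receives, and $Z_v=(\Omega_v,M_v)$ for its view. The \emph{rate} is $\ell/N$. The \emph{error} is the probability that some peer outputs a wrong value. A protocol is \emph{linear} if the coins are uniform field symbols and every transmitted symbol is a linear function of the inputs and coins.

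\begin{definition}[Privacy]
A protocol is $t$-private if, for every coalition $C$ of at most $t$ peers, the distribution of $Z_C=(Z_v)_{v\in C}$ given the inputs depends only on $(w_v)_{v\in C}$ and $S$.
\end{definition}

\begin{definition}[Capacity]
$R_t(\Net)$ is the largest limiting rate of a sequence of $t$-private protocols whose budget tends to infinity and whose error tends to zero.
\end{definition}

Clearly $R_t\le R_0$. All protocols that we construct have zero error. By running many staggered copies, they reach the same limiting rates on a synchronous network in which link $e$ carries $c_e$ symbols per time step.

Our privacy notion is stronger than that of~\cite{jeon}, which compares the numbers of equations and unknowns. That comparison is not sufficient. In the notation of~\cite{jeon}, the ADMM updates give $\lambda_k^i=\rho(y_k^i-z^i)$, and hence
\[
(2+\rho)\,y_k^{i+1}=2y_k^i+2w_k+(\rho-2)z^i .
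\]
The $z^i$ are public. So for $\rho>0$, any two messages $y_k^i,y_k^j$ determine $w_k$, and a peer learns $w_k$ at its second meeting with $k$. We do not use ADMM below.

\subsection{Messages Determine Inputs}
For a protocol with error $\epsilon_0$, put $\eta=1+\epsilon_0\ell$. Fano's inequality gives $H(S\mid Z_v)\le\eta$ for every $v$. Along a sequence with positive limiting rate, $\eta=o(\ell)$. The next lemma is the usual rectangle argument.

\begin{lemma}\label{lem:cut}
For every peer $v$, $H(w_v\mid M_v)\le\eta$.
\end{lemma}
\begin{proof}
Regard the protocol as a conversation between $v$ and all other peers together. Its transcript is $M_v$. The event that $M_v$ takes a given value is the intersection of a condition on $\Omega_v$ and a condition on $\Omega_{V\setminus v}$. So these two variables are independent given $M_v$, and
\[
H(w_v\mid M_v)=H(w_v\mid M_v,\Omega_{V\setminus v})=H(S\mid M_v,\Omega_{V\setminus v}).
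\]
The last conditioning determines the view of every other peer, so this entropy is at most $\eta$.
\end{proof}

\section{Beyond Reduce and Broadcast}
A \emph{tree protocol} treats each coordinate separately. It chooses a root, sends partial sums along a spanning tree directed toward the root, and sends the total along a spanning tree directed away from it. Different coordinates may use different roots and trees. The following example shows the mechanism behind our main result.

\begin{lemma}\label{lem:example}
Take seven peers $\sigma,a,p,a',b,\tau,g$, with unit links
\[
\sigma\to a\to p\to a'\to\tau\to g,\qquad a'\to a\to b,
\]
and links $b\to a'$, $g\to p$, $p\to\sigma$ of capacity $2$. Then $R_0=1$, but every tree protocol has rate at most $5/6$.
\end{lemma}
\begin{proof}
The single link into $g$ gives $R_0\le1$. To approach rate $1$, process coordinate $j$ in pass $j$. Let $S_j$ be its sum, with $S_0=0$.

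Partial sums travel along $g\to p\to\sigma\to a$. Then $a$ sends $f=w_g+w_p+w_\sigma+w_a$ to $p$. Peer $p$ sends $f+S_{j-1}$ to $a'$, which forwards it to $a$. Peer $a$ recovers $S_{j-1}$ and sends it to $b$, and $b$ sends $S_{j-1}$ and $w_b$ to $a'$. Now $a'$ sends $f+w_b+w_{a'}$ to $\tau$. Finally $S_j$ travels along $\tau\to g\to p\to\sigma$. Thus $J+1$ passes deliver $J$ sums to everyone.

For the second claim, give price $1$ to each of $\sigma\to a$, $p\to a'$ and $a\to b$, price $2$ to $\tau\to g$, and price $0$ to the other links. The total price of all capacity is $5$.

An outward tree pays $1$ to enter $\{a,a',b\}$, $1$ to enter $\{b\}$, and $2$ to enter $\{g\}$, except when the set contains the root. An inward tree pays $1$ to leave $\{\sigma\}$, $1$ to leave $\{\sigma,a,p\}$, and $2$ to leave $\{\tau\}$, with the same exception. For the roots $\sigma,a,p,a',b,\tau,g$ these payments total $6,6,7,7,6,6,6$. So $6\ell\le5N$.
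\end{proof}

The set $\{a,a',b\}$ receives two symbols per pass and must extract one symbol of the sum from them. Given the sums, the two symbols therefore carry only one symbol of entropy. The demand for $S$ thus ties together two different links. The link $a\to b$ cannot serve as a shortcut between them, because it is filled by $S$. In the next section we use this mechanism to impose arbitrary entropy constraints.

\section{The Network Construction}
\subsection{Connection to Entropy Functions}
A \emph{polymatroid} on $[m]=\{1,\dots,m\}$ is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(i)$ for $h(\{i\})$.

\begin{definition}[Almost Entropic Function]
A set function $h$ on $[m]$ is almost entropic if it is a limit of functions $A\mapsto H(Y_i:i\in A)$, where the $Y_i$ are random variables with finite range. The set of all such $h$ is $\cone_m$.
\end{definition}

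We use the following known facts.
\begin{itemize}
\item[(F1)] $\cone_m$ is a closed convex cone of polymatroids~\cite{zhangyeung}. It has full dimension $2^m-1$, since it contains the linearly independent functions $A\mapsto\mathbf 1[A\cap I\ne\emptyset]$ for $I\neq\emptyset$.
\item[(F2)] No algorithm decides, given $m$ and an integer-valued $h$, whether $h\in\cone_m$~\cite{yashfe}.
\item[(F3)] The dimensions of the sums of any four subspaces satisfy a homogeneous linear inequality, Ingleton's inequality, which some member of $\cone_4$ violates~\cite{hammer}.
\item[(F4)] $\cone_4$ is not polyhedral~\cite{matus}.
\end{itemize}

\subsection{From a Polymatroid to a Network}
Fix $t\ge0$ and an integer-valued polymatroid $h$ with all $h(i)\ge1$. Put
\[
L=2^m\sum_{i=1}^m h(i).
\]
We build a directed network $\Net(h,t)$ in three steps.

\smallskip\noindent\textbf{The chain.}
Join the following stages in series, in any order. The first node of the chain is $\sigma$ and the last is $\tau$.
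\begin{itemize}
\item For each nonempty $A\subseteq[m]$, \emph{stage $A$} has parallel edges $e_{A,i}$ of capacity $h(i)$ for $i\in A$, and a parallel \emph{bypass} edge of capacity $L-h(A)$.
\item For each $A$ and each $i\in A$, \emph{stage $(A,i)$} has a path of two edges, $e'_{A,i}$ followed by $e''_{A,i}$, both of capacity $h(i)$. Parallel to this path is a bypass of capacity $L-h(i)$.
\end{itemize}
The middle nodes of these paths also count as chain nodes.

\smallskip\noindent\textbf{The bundles.}
Partition the edges other than bypasses into \emph{bundles}, and give each bundle $B$ an \emph{allowance} $r(B)$:
\begin{align*}
B_i&=\{e_{A,i},\,e'_{A,i}: A\ni i\}, & r(B_i)&=h(i),\\
B'_A&=\{e''_{A,i}: i\in A\}, & r(B'_A)&=h(A).
\end{align*}
The total capacity $c(B)$ of each bundle is at most $L$.

\smallskip\noindent\textbf{The peers and links.}
The peers are the chain nodes, a peer $a_e$ for each bundled edge $e$, peers $d_B$ and $b_B$ for each bundle $B$, \emph{hubs} $g_0,\dots,g_t$, and peers $\sigma_1,\dots,\sigma_t$. We call $\sigma,\sigma_1,\dots,\sigma_t$ the \emph{collectors}. A \emph{wide} link has capacity $3L$.
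\begin{enumerate}
\item Each bypass is a link. Each bundled edge $e$ from $u$ to $v$ becomes a link $u\to a_e$ of the same capacity and a wide link $a_e\to v$.
\item There is a link $\tau\to g_0$ of capacity $L$. Wide links run from $g_0$ to all chain nodes and all other hubs, and from the other hubs to $\tau$.
\item Each bundle $B$ has a link $g_0\to d_B$ of capacity $L+r(B)-c(B)$ and a link $d_B\to b_B$ of capacity $L$. It also has wide links $a_e\to d_B$ and $b_B\to a_e$ for $e\in B$.
\item Every peer except $\tau$ has a wide link to every collector other than itself.
\end{enumerate}
The capacity entering $\{g_0\}$ is $L$, and so is the capacity entering $\{b_B\}$. The capacity entering
\[
U_B=\{d_B,b_B\}\cup\{a_e:e\in B\}
\]
is $L+r(B)$.

\subsection{Every Protocol of Rate $L$ Represents $h$}
\begin{lemma}\label{lem:converse}
We have $R_0(\Net(h,t))\le L$. If equality holds, then $h$ is almost entropic. If linear protocols approach rate $L$ with vanishing error, then $h$ is a limit of scaled dimension functions of subspaces.
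\end{lemma}
\begin{proof}
Let $\Theta_0$ consist of the inputs and coins of all peers except $\sigma$ and $\tau$. Then $\Theta_0$, $S$ and $w_\tau$ are independent.

Let $U$ be a nonempty set of peers that avoids $\sigma$ and $\tau$. Let $\kappa$ be the capacity entering $U$, and $E_U$ the symbols entering $U$. The views of the peers in $U$ are functions of $(E_U,\Theta_0)$. Hence $I(E_U;S\mid\Theta_0)\ge\ell-\eta$, and
\begin{equation}\label{eq:entry}
0\le H(E_U\mid\Theta_0,S)\le\kappa N-\ell+\eta .
\end{equation}
Taking $U=\{g_0\}$ gives $R_0\le L$.

Now take a sequence of protocols with $\ell/N\to L$ and vanishing error. Let $\Theta$ consist of $\Theta_0$, $S$, $E_{\{g_0\}}$ and all the $E_{\{b_B\}}$. By~\eqref{eq:entry}, $H(\Theta\mid\Theta_0,S)=o(N)$. So $H(w_\tau\mid\Theta)\ge LN-o(N)$, and Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:tau}
H(M_\tau\mid\Theta)\ge LN-o(N).
\end{equation}

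For a chain edge $e$, let $Y_e$ be the symbols that its tail sends on the corresponding link. The variable $\Theta$ determines the views of all hubs and all $b_B$. So for bundled $e$, everything $a_e$ sends is a function of $(Y_e,\Theta)$. A chain node other than $\sigma$ hears only from hubs and along its incoming chain edges. Thus, if the tail of $e$ is not $\sigma$, then $Y_e$ is a function of $\Theta$ and the variables on the chain edges entering that tail.

The only link out of $\tau$ goes to $g_0$, and its symbols are part of $\Theta$. By induction along the chain, $M_\tau$ is therefore a function of $\Theta$ and the variables on the edges entering the last node of any one stage. We subtract the capacity of that stage's bypass from~\eqref{eq:tau} and obtain
\begin{align}
H\big((Y_{e_{A,i}})_{i\in A}\mid\Theta\big)&\ge h(A)N-o(N),\label{eq:lowA}\\
H\big(Y_{e''_{A,i}}\mid\Theta\big)&\ge h(i)N-o(N).\label{eq:lowi}
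\end{align}
On the other hand, $Y_B=(Y_e)_{e\in B}$ is part of $E_{U_B}$. So~\eqref{eq:entry} gives
\begin{equation}\label{eq:up}
H(Y_B\mid\Theta)\le r(B)N+o(N).
\end{equation}

Put $X_i=Y_{B_i}$ and $X_A=(X_i)_{i\in A}$. By~\eqref{eq:lowA}, $H(X_A\mid\Theta)\ge h(A)N-o(N)$. Given $\Theta$, the variable $Y_{e''_{A,i}}$ is a function of $Y_{e'_{A,i}}$, and hence of $X_i$. So~\eqref{eq:lowi} and~\eqref{eq:up} give $H(X_i\mid Y_{e''_{A,i}},\Theta)=o(N)$. Consequently
\[
H(X_A\mid\Theta)\le H(Y_{B'_A}\mid\Theta)+o(N)\le h(A)N+o(N).
\]
We have shown that $H(X_A\mid\Theta)/N\to h(A)$ for every $A$.

The function $A\mapsto H(X_A\mid\Theta)$ is an average of entropy functions, so $h\in\cone_m$ by (F1). In a linear protocol, $\Theta$ and the $X_i$ are lists of linear forms in uniform variables. Then $H(X_A\mid\Theta)$ is the dimension of the span of $X_A$ modulo the span of $\Theta$. This proves the last claim.
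\end{proof}

\subsection{A Private Protocol from an Almost Entropic Function}
We first build a code for the chain. The use of type classes follows Chan and Yeung~\cite{chanyeung}.

\begin{lemma}\label{lem:types}
Let $h$ be almost entropic and $0<\epsilon<1/3$. For arbitrarily large $N$, there are a set $\mathcal M$ with $|\mathcal M|\ge q^{(L-2\epsilon)N-1}$ and maps $x_i:\mathcal M\to\F^{h(i)N}$ with the following property. For each nonempty $A$, the map $x_A=(x_i)_{i\in A}$ takes at most $q^{h(A)N}$ values, and it takes each value at most $q^{(L-h(A))N}$ times.
\end{lemma}
\begin{proof}
By (F1), $(1-\epsilon')h$ is almost entropic for small $\epsilon'>0$. So there are random variables $Y_1,\dots,Y_m$ with finite range and rational probabilities such that
\[
h(A)-\epsilon<H(Y_A)<h(A)\quad\text{for all }A\ne\emptyset .
\]
Let $N$ be a large multiple of the denominators. Let $\mathcal T$ be the set of sequences of length $N$ whose empirical distribution is that of $(Y_1,\dots,Y_m)$.

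The projection of $\mathcal T$ to the variables in $A$ is the type class of $Y_A$. By Stirling's formula, its size lies between $q^{(h(A)-\epsilon)N}$ and $q^{h(A)N}$. Permutations of the $N$ positions act transitively on $\mathcal T$, so the fibers of this projection have equal size. That size is at most $q^{(h([m])-h(A)+\epsilon)N}$.

Take $\mathcal M=\mathcal T\times\F^{\lfloor(L-h([m])-\epsilon)N\rfloor}$. Let $x_i$ be the $i$-th projection of the $\mathcal T$ component, labeled injectively by elements of $\F^{h(i)N}$. The stated bounds follow.
\end{proof}

\begin{lemma}\label{lem:achieve}
If $h$ is almost entropic, then zero-error $t$-private protocols on $\Net(h,t)$ approach rate $L$.
\end{lemma}
\begin{proof}
Fix $\epsilon$, and take a large $N$ from Lemma~\ref{lem:types}.

\emph{Crossing the chain.}
Suppose that the first node of a stage knows a message $\omega\in\mathcal M$. Let each edge $e_{A,i}$, $e'_{A,i}$ or $e''_{A,i}$ of the stage carry $x_i(\omega)$. Let the bypass carry the index of $\omega$ in its fiber, under $x_A$ in stage $A$ and under $x_i$ in stage $(A,i)$. Then the last node of the stage recovers $\omega$. The edges of a bundle $B$ together carry a vector $y_B(\omega)\in\F^{c(B)N}$. It ranges over a set $\mathcal Y_B$ of size at most $q^{r(B)N}$.

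\emph{Making room in the bundles.}
For each $B$, choose a uniformly random linear map
\[
\Phi_B:\F^{c(B)N}\to\F^{\lceil(r(B)+\epsilon)N\rceil}.
\]
Call $\omega$ \emph{good} if, for every $B$, no other member of $\mathcal Y_B$ has the same image as $y_B(\omega)$. For fixed $\omega$ and $B$, this fails with probability at most $q^{-\epsilon N}$. So for large $N$ we can fix maps for which at least half of $\mathcal M$ is good.

Put $\ell_0=\lfloor(L-3\epsilon)N\rfloor$, and fix an injection of $\F^{\ell_0}$ into the good messages. For large $N$ we also have
\[
\ell_0\le(L+r(B)-c(B))N+\dim\ker\Phi_B .
\]
So we can encode each $z\in\F^{\ell_0}$ injectively as a pair $(\psi_B(z),\chi_B(z))$, where $\psi_B(z)$ has $(L+r(B)-c(B))N$ symbols and $\chi_B(z)\in\ker\Phi_B$.

\emph{The passes.}
Split each input into $J$ blocks of length $\ell_0$. Let $S_j$ be the sum of the $j$-th blocks, with $S_0=0$. Before pass $j$, the hub $g_0$ and all chain nodes know $S_{j-1}$. Pass $j$ runs as follows.
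\begin{enumerate}
\item Every peer except $\sigma$ and $\tau$ sends its block to $\sigma$. Peer $\sigma$ adds these blocks to its own and encodes the result as a good message $\omega$.
\item The message $\omega$ crosses the chain. On an edge $e\in B$, the tail adds the $e$-component of $\chi_B(S_{j-1})$ to what it sends. Peer $a_e$ forwards the result to $d_B$ and to the head of $e$. The head subtracts the added component.
\item Peer $d_B$ now holds $y_B(\omega)+\chi_B(S_{j-1})$. Applying $\Phi_B$ removes the second term. Since $\omega$ is good, $d_B$ identifies $y_B(\omega)$ and so obtains $\chi_B(S_{j-1})$. It receives $\psi_B(S_{j-1})$ from $g_0$, recovers $S_{j-1}$, and sends it through $b_B$ to all $a_e$ with $e\in B$.
\item Peer $\tau$ decodes $\omega$, adds its own block, and sends $S_j$ to $g_0$. This hub forwards $S_j$ to all chain nodes, hubs and collectors.
\end{enumerate}
One more run of steps 2 and 3, with an arbitrary good message, delivers $S_J$ to the sets $U_B$. The budget is $(J+1)N$ and there is no error. The rate tends to $L$ as $J,N\to\infty$ and $\epsilon\to0$.

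\emph{Privacy.}
We apply pairwise masking~\cite{chor,gupta} before the passes. A fresh uniform key of the full input length is sent on every link into a collector and on every link from a hub to $\tau$. Each peer adds the keys it sent to its input and subtracts the keys it received. The passes then run on these masked inputs, which have the same sum. Per block, a wide link carries at most a key, an input, and one further vector of at most $LN$ symbols. So its capacity suffices.

Let $|C|\le t$. Some collector and some hub lie outside $C$. Hence the key links that avoid $C$ form a connected graph on $V\setminus C$, ignoring directions. Fix the inputs and the keys seen by $C$. The keys on a spanning tree of this graph make the masked inputs outside $C$ uniform, subject to their sum. That sum is determined by $S$, the inputs of $C$, and the keys seen by $C$. All later messages are functions of the masked inputs. So the protocol is $t$-private.
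\end{proof}

\subsection{The Main Theorem}
Lemmas~\ref{lem:converse} and~\ref{lem:achieve} together give the following result.

\begin{theorem}\label{thm:main}
Let $t\ge0$, and let $h$ be an integer-valued polymatroid with all $h(i)\ge1$. Over every finite field, the directed network $\Net(h,t)$ satisfies $R_t\le R_0\le L$, and
\[
R_t=L\iff R_0=L\iff h\text{ is almost entropic}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Fix a finite field and $t\ge0$.
\begin{enumerate}
\item No algorithm decides, given a directed network $\Net$ and an integer $L$, whether $R_t(\Net)\ge L$.
\item On some directed network, $R_t$ exceeds the best limiting rate of linear protocols, even non-private ones.
\item For some fixed list of links, $R_t$ is not the minimum of finitely many linear functions of the capacities.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Given an integer-valued $h$, reject it if it is not a polymatroid. Otherwise delete all $i$ with $h(i)=0$. This does not affect whether $h$ is almost entropic, since these elements can be represented by constants. Accept if no element remains. In all other cases, the supposed algorithm applied to $\Net(h,t)$ decides whether $h$ is almost entropic. This contradicts (F2).

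(2) By (F1) and (F3), some rational interior point of $\cone_4$ violates Ingleton's inequality. Scale it to an integer-valued $h$. Then $R_t(\Net(h,t))=L$, while Lemma~\ref{lem:converse} shows that linear protocols cannot approach $L$.

(3) For $m=4$, the links of $\Net(h,t)$ do not depend on $h$, and their capacities and $L$ are linear in $h$. Suppose $R_t$ were such a minimum. Then the condition $R_t\ge L$ and the polymatroid inequalities would define a polyhedral cone. Among rational points with all $h(i)>0$, this cone would agree with $\cone_4$. Both cones would have full dimension, and each would be the closure of its rational interior points. So they would be equal, contradicting (F4).
\end{proof}

In particular, no algorithm can turn every network into a rational linear program whose value is its capacity.

Theorem~\ref{thm:main} also holds if a dealer supplies correlated keys that are independent of the inputs, or if privacy is only approximate. Indeed, fixing the keys at their best value gives a dealer-free protocol with no larger error. So the capacity in these models lies between $R_t$ and $R_0$.

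\section{Optimal Group Schedules}
We now turn to the patterns proposed in~\cite{jeon}. Let $s\mid n$ and $2\le s\le n-t$.

\begin{definition}[Schedule]
A schedule $\Pi$ of period $T$ is a list of $T$ partitions of $V$ into groups of size $s$. For each partition, its network has a unit link from each peer to the other members of that peer's group.
\end{definition}

Thus $R_t(\Pi)/T$ is the number of coordinates aggregated per iteration, when each peer sends one symbol to its group in each iteration. Unlike~\cite{jeon}, we allow no separate exchange between groups. Put
\[
p=\frac{\binom{n-t}{s}}{\binom ns},\qquad
\Lambda=\frac{n-1}{s-1}+\frac{n-t-1}{p}.
\]
Here $p$ is the probability that a given group avoids a random coalition of size $t$.

\subsection{A Bound for All Protocols}
Consider a $t$-private protocol in which every symbol has exactly $s-1$ receivers besides its sender. Let $K$ be the number of symbols and $M$ the whole transcript. For an $s$-set $G$, let $M^G$ be the symbols whose sender and receivers form $G$. Order the $s$-sets arbitrarily and define
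\[
\xi_G=H\big(M^G\mid S,(M^{G'})_{G'<G}\big).
\]
Then $\sum_G\xi_G=H(M\mid S)$.

\begin{lemma}\label{lem:group}
For every coalition $C$ of size $t$,
\begin{align}
K&\ge\frac{n-1}{s-1}\,\ell+\sum_G\xi_G-n\eta,\label{eq:total}\\
\sum_{G\cap C=\emptyset}\xi_G&\ge(n-t-1)\ell-n\eta.\label{eq:hidden}
\end{align}
Consequently $K\ge\Lambda\ell-n\eta(1+1/p)$.
\end{lemma}
\begin{proof}
Each symbol is received $s-1$ times, so
\[
\sum_vH(Z_v)\le H(\Omega_V)+(s-1)K.
\]
Since $M_v$ is part of both $Z_v$ and $M$, we also have
\begin{align*}
H(Z_v)&\ge\ell-\eta+H(Z_v\mid S)\\
&\ge\ell-\eta+H(M_v\mid S)+H(\Omega_v\mid M,S).
\end{align*}
Each symbol belongs to exactly $s$ of the $M_v$. Shearer's inequality~\cite{shearer} therefore gives $\sum_vH(M_v\mid S)\ge sH(M\mid S)$. Moreover,
\[
\sum_vH(\Omega_v\mid M,S)\ge H(\Omega_V)-\ell-H(M\mid S).
\]
Combining these bounds gives
\[
(s-1)K\ge(n-1)\ell+(s-1)H(M\mid S)-n\eta,
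\]
which implies~\eqref{eq:total}.

The view $Z_C$ contains $M^G$ whenever $G$ meets $C$. By the chain rule, the left side of~\eqref{eq:hidden} is therefore at least $H(M\mid S,Z_C)$. By Lemma~\ref{lem:cut}, this is at least $H(w_V\mid S,Z_C)-n\eta$. Privacy gives $H(w_V\mid S,Z_C)=(n-t-1)\ell$, which proves~\eqref{eq:hidden}.

Averaged over $C$, the left side of~\eqref{eq:hidden} is $p\sum_G\xi_G$. Substituting in~\eqref{eq:total} gives the last claim.
\end{proof}

\subsection{Aggregation over a Resolvable Design}
\begin{definition}[Design Schedule]
A schedule is a $d$-design if every $d$ peers lie together in the same number of its groups, counted with multiplicity.
\end{definition}

For $d\le s$, a $d$-design is also a $j$-design for all $j\le d$. Such schedules exist whenever $s\mid n$, because the family of all $s$-sets splits into partitions~\cite{baranyai}. A schedule in which each pair meets exactly once is a resolvable balanced incomplete block design (BIBD). For $s=3$ it is a Kirkman triple system, and one exists for every $n\equiv3\pmod 6$~\cite{rcw}.

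\begin{lemma}\label{lem:design}
Suppose $n\ge3+t(3s-5)$ and $\Pi$ is a $d$-design with $d=\max\{2,\min\{t,s\}\}$. Then $R_t(\Pi)/T\ge n/\Lambda$.
\end{lemma}
\begin{proof}
We send \emph{packets}, which are elements of a large extension field $\E$ of $\F$. Put $\nu=n-t$ and $a=n(\nu-1)$. Each pair of peers shares $\lambda=T(s-1)/(n-1)$ groups.

In one \emph{pass}, in every group, each member addresses $a$ packets to each other member. The whole group hears them. We regard each packet slot as an arc from its sender to its addressee. Every ordered pair of peers then has $\mu=\lambda a$ arcs.

\emph{Hidden arcs.}
Let $|C|=t$. Call an arc \emph{hidden} if its group avoids $C$. By inclusion--exclusion and the design property, the fraction of groups avoiding $C$ does not depend on $C$. So it equals $p$. The number of hidden arcs is then $k(\nu-1)$, where
\[
k=\frac{p\,n(n-1)\mu}{\nu-1}.
\]
This number of arcs is a multiple of $a$, so $k$ is an integer multiple of $n$.

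We claim that the hidden arcs, with directions ignored, split into $k$ spanning trees of $V\setminus C$. By the theorem of Nash-Williams~\cite{nw}, it suffices that every nonempty $W\subseteq V\setminus C$ spans at most $k(|W|-1)$ of them.

Put $\delta=n-1-t(s-1)$. The hypothesis on $n$ says that $3\delta\ge2\nu$. A peer outside $C$ lies in at least $T-t\lambda$ groups that avoid $C$, so it meets at least $2\mu\delta$ hidden arcs. Two peers are joined by at most $2\mu$ hidden arcs. Hence $\mu\delta\le k\le\mu\nu$.

If $|W|\le\delta$, then $W$ spans at most $\mu|W|(|W|-1)\le k(|W|-1)$ hidden arcs. Otherwise let $j=\nu-|W|<\nu-\delta$. The other $j$ peers outside $C$ meet at least
\[
2\mu\delta j-\mu j(j-1)\ge\mu j(3\delta-\nu)\ge\mu j\nu\ge kj
\]
hidden arcs. So $W$ spans at most $k(\nu-1)-kj=k(|W|-1)$. The claim follows.

\emph{Masks.}
Give each arc $e$ a vector $\alpha_e\in\E^k$. For the packets $y=(y_e)$ of a pass, peer $v$ can compute
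\[
\phi_v(y)=\sum_{e\text{ out of }v}y_e\alpha_e-\sum_{e\text{ into }v}y_e\alpha_e .
\]
These vectors sum to zero. We require the following property for all $|C|\le t$.
\begin{itemize}
\item[($*$)] Every zero-sum family of vectors in $\E^k$ supported on $V\setminus C$ equals $(\phi_v(y))_v$ for some $y$ supported on the arcs hidden from $C$.
\end{itemize}
For $|C|=t$, this says that a certain determinant in the entries of the $\alpha_e$ is nonzero. It holds when the arcs of the $i$-th spanning tree get the $i$-th unit vector. So the determinant is a nonzero polynomial. For large $\E$, one choice of the $\alpha_e$ makes all these determinants nonzero.

Property ($*$) follows for smaller coalitions too. Since $\nu\ge2$, a zero-sum family on $V\setminus C$ is a sum of zero-sum families supported on $\nu$-subsets of $V\setminus C$.

\emph{The protocol.}
Split each input into blocks $w_v(1),\dots,w_v(J)\in\E^k$, where $\lambda\mid J$. Each peer \emph{owns} $k/n\le\mu$ of the $k$ coordinates.
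\begin{enumerate}
\item In pass $0$, all packets $y(0)$ are fresh and uniform.
\item In pass $j=1,\dots,J$, peer $v$ computes the masked block $w_v(j)+\phi_v(y(j-1))$. It sends each coordinate that it does not own to the owner, on a fixed \emph{data arc}. All other arcs carry fresh uniform packets. Each owner adds up its coordinates and so learns its part of $S$.
\item Each owner encodes its part, $\lambda$ packets at a time, with a Reed--Solomon code of length $T$ and dimension $\lambda$. It sends one code symbol to each of its $T$ groups. Every other peer hears $\lambda$ of these and decodes.
\end{enumerate}
As $J\to\infty$, the number of iterations per aggregated coordinate tends to
\[
\frac{T(s-1)a}{k}+\frac{T}{n\lambda}
=\frac{\nu-1}{pn}+\frac{n-1}{n(s-1)}=\frac{\Lambda}{n}.
\]

\emph{Privacy.}
Let $|C|\le t$, and let $\Delta$ be a change of inputs that vanishes on $C$ and preserves $S$. We construct changes $\tilde y(j)$ of the packets, supported on hidden arcs. We work backwards from $\tilde y(J)=0$.

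Given $\tilde y(j)$, define $\beta_v\in\E^k$ as follows. In a coordinate that $v$ does not own, $\beta_v$ is the value of $\tilde y(j)$ on the corresponding data arc. The owner's entry is minus the sum of the other entries. The family $\beta$ has sum zero. It vanishes on $C$, because no hidden arc touches $C$. By ($*$), we can choose $\tilde y(j-1)$ on hidden arcs with
\[
\Delta_v(j)+\phi_v(\tilde y(j-1))=\beta_v\quad\text{for all }v.
\]
Adding $\tilde y$ to the packets therefore turns a run on inputs $w$ into a run on inputs $w+\Delta$. This map translates the uniform coins by a fixed vector, so it preserves probability. It changes nothing that $C$ sees in the passes, and step 3 depends only on $S$. So the protocol is $t$-private.
\end{proof}

\begin{theorem}\label{thm:design}
Let $s\mid n$ and $2\le s\le n-t$.
\begin{enumerate}
\item Every schedule satisfies $R_t(\Pi)/T\le n/\Lambda$.
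\item If $n\ge3+t(3s-5)$, then equality holds for every $d$-design with $d=\max\{2,\min\{t,s\}\}$.
\item Let $t=2$ and $n\ge6s-7$. A schedule in which no pair meets twice per period attains equality if and only if it is a resolvable BIBD.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:group} and $K\le nTN$. Part 2 and the ``if'' direction of part 3 follow from Lemma~\ref{lem:design}.

Suppose $t=2$ and equality holds. Take a sequence of protocols that attains the capacity. Pass to a subsequence on which each $\xi_G/\ell$ tends to a limit $x_G$, and put $X=\sum_Gx_G$. Only groups of the schedule can have $x_G>0$.

By~\eqref{eq:total}, $pX\le n-3$. By~\eqref{eq:hidden}, the groups avoiding any given pair have total weight at least $n-3$. The average of this weight over all pairs is $pX$, so it equals $n-3$ for every pair. Let $x(u)$ and $x(u,v)$ be the total weights of the groups containing $u$ and containing $\{u,v\}$. Then
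\[
X-x(u)-x(v)+x(u,v)=n-3\quad\text{for all }u\ne v.
\]
Summing over $v\ne u$ gives
\[
(n-1-s)(X-x(u))=(n-1)(n-3).
\]
Since $n\ge s+2$, the value $x(u)$ does not depend on $u$. Hence $x(u,v)$ is constant. It is positive because $X>0$. So every pair meets, and by assumption it meets exactly once.
\end{proof}

\section{Evaluation}
Table~\ref{tab:rates} evaluates Theorem~\ref{thm:design} for Kirkman triple systems on $9$ and $15$ peers, the two system sizes studied in~\cite{jeon}. The entries are exact capacities for long inputs. They are not measurements, and they do not account for latency or computation.

\begin{table}[h]
\centering
\caption{Optimal Rates for Groups of Three}
\label{tab:rates}
\begin{tabular}{cccc}
\toprule
$n$ & $t$ & Symbols per coordinate ($\Lambda$) & Coordinates per iteration\\
\midrule
9 & 0 & $12$ & $3/4$\\
9 & 1 & $29/2$ & $18/29$\\
15 & 0 & $21$ & $5/7$\\
15 & 1 & $93/4$ & $20/31$\\
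15 & 2 & $287/11$ & $165/287$\\
\bottomrule
\end{tabular}
\end{table}

With $15$ peers, perfect privacy against one peer costs about $11\%$ more communication than non-private aggregation. Privacy against two peers costs about $24\%$ more. No other schedule of triples and no nonlinear protocol can lower these costs.

\section{Related Work}
The closest capacity results are those of Sun~\cite{sun} and of Zhou and Sun~\cite{zhousun}. The first determines the communication and randomness rates of dealer-free summation over a complete set of pairwise links, including the case in which all parties learn the sum. The case $s=2$ of Theorem~\ref{thm:design} lies in that setting, and we claim no novelty for its value. The second gives a cut-set upper bound and a reduce-and-broadcast lower bound for non-private all-reduce. Lemma~\ref{lem:example} and Corollary~\ref{cor:main} show that neither bound is the capacity in general. Zhang et al.~\cite{zhang} solve decentralized secure aggregation with pre-shared keys on a fully connected network, and they name more general topologies as future work. Yi et al.~\cite{yi} account for the cost of key distribution in secure aggregation.

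Chan and Grant~\cite{changrant} introduced the encoding of entropy functions in networks. For general network coding, Dougherty, Freiling and Zeger~\cite{dfz} showed that linear codes are insufficient, and Li~\cite{li} showed that solvability is undecidable. Rai and Dey~\cite{raidey} carried the difficulty of general network coding over to \emph{sum-networks}, in which chosen terminals demand the sum of chosen sources. These constructions use acyclic networks with prescribed roles. In decentralized aggregation, a network of positive capacity is strongly connected, and every node is both a source and a terminal. Our construction turns the common demand for the sum into the source of the constraints. The undecidability that it transfers is Yashfe's~\cite{yashfe}.

Resolvable designs were proposed for aggregation in~\cite{jeon}. The term $(n-t-1)/p$ in $\Lambda$ is the optimal total size of symmetric groupwise keys found by Zhao and Sun~\cite{zhaosun}, who also use generic zero-sum masks. Our protocol needs no separate key phase, apart from one initial pass, because the masked data of one pass serve as keys for the next. Passing keys from block to block is a known technique for wiretap channels with feedback~\cite{wiretap}.

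\section{Conclusion}
We have shown that comparing the capacity of decentralized aggregation on a directed network with a given integer is undecidable, with or without privacy. For communication inside groups of size $s$ and $n\ge3+t(3s-5)$, we have found the best rate and attained it with resolvable designs.

The undecidability result concerns exact comparison on specially built asymmetric networks. It does not exclude approximation algorithms, and it does not settle the private capacity of networks with symmetric links. The largest possible gain of coding over tree protocols is also open. Without privacy, it lies between $6/5$ and $2$.

\end{document}
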